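# A sum-of-squares solution of multi-period asset–liability management with bankrupt control

Claude

*Autonomous unpublished manuscript*

**Keywords:** Asset–liability management; Mean–variance formulation; Bankrupt control; Embedding technique; Lagrangian duality

## Abstract

Li and Li (2012) solve a mean–variance asset–liability model with bankrupt control, for two assets and returns that are independent across periods, through an auxiliary quadratic problem. This paper gives short proofs of their formula for the auxiliary optimal strategy and of their theorem relating the auxiliary and Lagrangian problems, under their assumptions. One change of control variable turns the auxiliary objective into a constant minus a sum of squares. No Bellman equation, parameter differentiation or determinant is needed. We also prove their concluding duality theorem when the Lagrangian problem at the optimal multiplier has a unique solution. An example shows that this uniqueness cannot be dropped.

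## 1. Introduction

Mean–variance portfolio selection goes back to Markowitz [1]. Li and Ng [2] solved its multi-period version by embedding it in a family of auxiliary problems to which dynamic programming applies. Zhu et al. [3] added constraints that limit the risk of bankruptcy at intermediate dates. Leippold et al. [4] treated liabilities and decomposed the optimal strategy orthogonally, extending the one-period representation of Hansen and Richard [5]. Černý and Kallsen [6] studied the related quadratic hedging problem by sequential regressions.

Li and Li [7] combined liabilities with bankrupt control. Their solution rests on two theorems. Theorem 3.1 gives the optimal auxiliary strategy and is proved by backward induction on a quadratic value function with matrix coefficients. Theorem 4.1 identifies the auxiliary parameter. Its proof differentiates the optimal moments with respect to that parameter, expands every expected surplus, and evaluates a $T\times T$ determinant. Their Theorem 6.1 then passes to the constrained model by appeal to Lagrangian duality.

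Later work took a mean-field route. Cui et al. [8] solved the liability-free model with a riskless asset by dynamic programming on an enlarged state space. Wu et al. [9] applied the mean-field formulation to liabilities with probability constraints. These works bypass the auxiliary problem. To our knowledge, no shorter proof of the two theorems about it has appeared.

This paper derives both theorems from one substitution. The benchmark return is replaced by its residual after regression on the excess return. This residual is the minimum second moment return of [5], and its orthogonality is already used in [4,7] to describe optimal strategies. Feedback substitutions and completion of squares are also standard in linear-quadratic control. The simplification comes from making the substitution for *every* strategy, before optimizing. The decisions at different dates then decouple, so the optimum can be read off from a sum of squares, and the auxiliary parameter can be read off from the optimum. The only step retained from the earlier proofs is the short convexity argument of [2,3,7] for Theorem 4.1(i), which is given in full.

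Section 2 describes the model. Sections 3 and 4 state the two main theorems, and Section 5 reduces the Lagrangian problem to finitely many variables. Section 6 treats the constrained model when the Lagrangian solution is unique, and Section 7 shows what can fail otherwise. Section 8 concludes. The theorems are numbered as in [7]. Their proofs, in the appendices, use no result from the references.

## 2. Problem formulation

Let $R_t=(r_t^0,\tilde r_t,q_t)'$, $t=0,\dots,T-1$, be the returns of two assets and a liability, and put $r_t^1=\tilde r_t-r_t^0$. As in [7], we assume throughout that the vectors $R_t$ are independent, that each $\mathrm E[R_tR_t']$ is finite and positive definite, and that $\mathrm E[r_t^1]\ne0$. Starting from given numbers $x_0$ and $l_0$, the wealth, liability and surplus are

$$x_{t+1}=r_t^0x_t+r_t^1u_t,\qquad l_{t+1}=q_tl_t,\qquad s_t=x_t-l_t. \tag{1}$$

A *strategy* is a sequence $u=(u_0,\dots,u_{T-1})$ in which $u_t$ is a square-integrable function of $R_0,\dots,R_{t-1}$. By independence, these are exactly the nonanticipating controls for which every $s_t$ has finite variance. Strategies that agree almost surely are identified.

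Fix a risk aversion $\omega_T>0$, and disaster levels $b_t$ and tolerances $\alpha_t\in(0,1)$ for $t=1,\dots,T-1$. The generalized mean–variance model (GMV) is

$$\begin{cases}\max\limits_u & J(u)=\mathrm E[s_T]-\omega_T\mathrm{Var}(s_T)\\ \text{subject to} & g_t(u)=\mathrm{Var}(s_t)-\alpha_t(\mathrm E[s_t]-b_t)^2\le0\quad(t=1,\dots,T-1).\end{cases}$$

When $\mathrm E[s_t]>b_t$, the constraint gives $\mathrm P(s_t\le b_t)\le\alpha_t$ by Tchebycheff's inequality.

For $\omega=(\omega_1,\dots,\omega_{T-1})\ge0$, the Lagrangian problem $(\mathrm L(\omega))$ is

$$\max_u\ L_\omega(u)=J(u)-\sum_{t=1}^{T-1}\omega_tg_t(u).$$

For $\lambda\in\mathbb R^T$, the auxiliary problem $(\mathrm A(\lambda,\omega))$ is

$$\max_u\ Q_{\lambda,\omega}(u)=\sum_{t=1}^T\mathrm E[\lambda_ts_t-\omega_ts_t^2].$$

Any of $\omega_1,\dots,\omega_{T-1}$ may be zero in what follows.

## 3. Solving the auxiliary problem

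Put

$$k_t=\frac{\mathrm E[r_t^0r_t^1]}{\mathrm E[(r_t^1)^2]},\qquad \rho_t=r_t^0-k_tr_t^1,\qquad\text{so that}\qquad \mathrm E[\rho_tr_t^1]=0. \tag{2}$$

Define three sequences of numbers by $f_T=\lambda_T$, $c_T=a_T=\omega_T$ and, for $t=T-1,\dots,1$,

$$f_t=\lambda_t+\mathrm E[\rho_t]f_{t+1},\qquad c_t=\omega_t+\mathrm E[\rho_tq_t]c_{t+1},\qquad a_t=\omega_t+\mathrm E[\rho_t^2]a_{t+1}. \tag{3}$$

Since $\rho_t=(1+k_t,-k_t,0)R_t$, positive definiteness gives $\mathrm E[\rho_t^2]>0$. Hence every $a_t$ is positive.

**Theorem 3.1.** *For every $\lambda\in\mathbb R^T$ and $\omega\ge0$, problem $(\mathrm A(\lambda,\omega))$ has exactly one optimal strategy $u^*(\lambda,\omega)$. It is given by*

$$u_t^*=v_t^*-k_tx_t,\qquad v_t^*=\frac{f_{t+1}\mathrm E[r_t^1]+2c_{t+1}\mathrm E[r_t^1q_t]\,l_t}{2a_{t+1}\mathrm E[(r_t^1)^2]}\qquad(t=0,\dots,T-1). \tag{4}$$

**Proof.** See Appendix A. □

**Remark 3.1.** Formula (4) is the strategy stated in matrix notation in [7, Eqs. (3)–(8)]. Appendix D checks that the two expressions agree.

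## 4. Linking the Lagrangian and auxiliary problems

For fixed $\omega\ge0$ and any strategy $u$, define $\theta(u)\in\mathbb R^T$ by

$$\begin{aligned}\theta_t(u)&=-2\omega_t\alpha_tb_t+2\omega_t(1+\alpha_t)\mathrm E[s_t]\big|_u\qquad(t=1,\dots,T-1),\\ \theta_T(u)&=1+2\omega_T\mathrm E[s_T]\big|_u.\end{aligned} \tag{5}$$

**Theorem 4.1.** *Let $\omega\ge0$ and let $u$ be optimal for $(\mathrm L(\omega))$. Then:*

*(i) $u$ is optimal for $(\mathrm A(\theta(u),\omega))$;*

*(ii) if $u$ is optimal for $(\mathrm A(\lambda,\omega))$, then $\lambda=\theta(u)$.*

**Proof.** See Appendix B. □

## 5. Reducing the Lagrangian problem

By Theorems 3.1 and 4.1, every optimal strategy of $(\mathrm L(\omega))$ equals $u^*(\lambda,\omega)$ for a solution $\lambda$ of

$$\lambda=\theta(u^*(\lambda,\omega)). \tag{6}$$

By (1) and (3)–(5), the right side is affine in $\lambda$, so (6) is a system of $T$ linear equations. If it is nonsingular, $(\mathrm L(\omega))$ has at most one optimal strategy.

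Let $W$ be the set of strategies of the form $u_t=\beta_t+\gamma_tl_t-k_tx_t$ with real constants $\beta_t,\gamma_t$. By (1), $W$ is an affine space of dimension at most $2T$. It does not depend on $\lambda$ or $\omega$.

**Corollary 5.1.** *For every $\omega\ge0$, all optimal strategies of $(\mathrm L(\omega))$ lie in $W$, and $\sup_uL_\omega(u)=\sup_{u\in W}L_\omega(u)$.*

**Proof.** Every $u^*(\lambda,\omega)$ lies in $W$ by (4), which gives the first claim. For any $u$, take $\hat u=u^*(\theta(u),\omega)\in W$ in inequality (B.1) of Appendix B. The right side is nonnegative, so $L_\omega(\hat u)\ge L_\omega(u)$. □

## 6. Solving the generalized mean–variance model

The dual problem (LD) is to minimize $H(\omega)=\sup_uL_\omega(u)\in(-\infty,+\infty]$ over $\omega\ge0$.

**Theorem 6.1.** *Let $\bar\omega$ be optimal for (LD), and let $\bar u$ be the unique optimal strategy of $(\mathrm L(\bar\omega))$. Then $\bar u$ is optimal for (GMV), and $J(\bar u)=H(\bar\omega)$.*

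**Proof.** See Appendix C. □

**Remark 6.1.** Theorem 6.1 of [7] speaks of "the" optimal solution of the Lagrangian problem. We read this as uniqueness, because the statement is false for an arbitrary optimal solution (Section 7). Uniqueness is automatic when (6) is nonsingular at $\bar\omega$. The absence of a duality gap, assumed in [7, Section 2], is here part of the conclusion.

## 7. A numerical example

Take $T=2$, $x_0=l_0=1$, $\omega_2=5$, $\alpha_1=\frac12$, $b_1=1$ and $r_t^0=1$. Let $r_0^1,r_1^1,q_0,q_1$ be independent, each with variance $1$, and let $\mathrm E[r_t^1]=2$ and $\mathrm E[q_t]=1$. The assumptions of Section 2 hold, and

$$\mathrm E[s_1]=2u_0,\qquad \mathrm{Var}(s_1)=1+u_0^2,\qquad g_1(u)=\tfrac32-(u_0-1)^2.$$

Given $R_0$, the surplus $s_2$ has mean $s_1+2u_1$ and variance $u_1^2+l_1^2$. Hence $\mathrm{Var}(s_2)=\mathrm{Var}(s_1+2u_1)+\mathrm E[u_1^2]+2$, and

$$J(u)=-\tfrac{49}5-(u_0-1)^2-5\left(\mathrm E[u_1]-\tfrac15\right)^2-25\,\mathrm{Var}\left(u_1+\tfrac25s_1\right).$$

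For each $u_0$, the best continuation is $u_1=\frac15-\frac25(s_1-2u_0)$. It gives

$$L_\omega(u)=-\tfrac{49}5-\tfrac32\omega_1-(1-\omega_1)(u_0-1)^2.$$

Thus $H(\omega_1)=-\frac{49}5-\frac32\omega_1$ for $0\le\omega_1\le1$, and $H(\omega_1)=+\infty$ for $\omega_1>1$. The only dual solution is $\bar\omega_1=1$. At this multiplier every $u_0$, with its best continuation, solves the Lagrangian problem.

The choice $u_0=1$ has $\mathrm E[s_1]>b_1$ but $g_1(u)=\frac32>0$, so it is infeasible for (GMV). This happens although there is no duality gap: $u_0=1+\sqrt{3/2}$ is feasible and attains $H(1)$. The degeneracy is the one known as the hard case in trust-region problems [10].

## 8. Conclusion

With returns independent across periods, the substitution $v_t=u_t+k_tx_t$ separates the auxiliary problem of [7] into $T$ least-squares problems, simultaneously for all parameters. The optimal strategy and the necessary condition on the auxiliary parameter both follow from this separation. It also reduces the dual function to a finite-dimensional supremum, which gives an elementary proof of the duality theorem when the Lagrangian solution is unique.

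## Appendix A. The proof of Theorem 3.1

Put $v_t=u_t+k_tx_t$. The wealth equation becomes

$$x_{t+1}=\rho_tx_t+r_t^1v_t. \tag{A.1}$$

The map $u\mapsto v$ is a bijection of the set of strategies: given $v$, solve (A.1) forward and set $u_t=v_t-k_tx_t$.

Since $R_t$ is independent of $(x_t,l_t,v_t)$ and $\mathrm E[\rho_tr_t^1]=0$, every strategy satisfies

$$\begin{aligned}\mathrm E[x_{t+1}]-\mathrm E[\rho_t]\,\mathrm E[x_t]&=\mathrm E[r_t^1]\,\mathrm E[v_t],\\ \mathrm E[x_{t+1}l_{t+1}]-\mathrm E[\rho_tq_t]\,\mathrm E[x_tl_t]&=\mathrm E[r_t^1q_t]\,\mathrm E[l_tv_t],\\ \mathrm E[x_{t+1}^2]-\mathrm E[\rho_t^2]\,\mathrm E[x_t^2]&=\mathrm E[(r_t^1)^2]\,\mathrm E[v_t^2].\end{aligned}$$

Multiply these equations by $f_{t+1}$, $2c_{t+1}$ and $-a_{t+1}$ respectively, add them, and sum over $t=0,\dots,T-1$. By (3), the left sides add up to $\sum_{t=1}^T\mathrm E[\lambda_tx_t+2\omega_tx_tl_t-\omega_tx_t^2]$ plus constant terms coming from $x_0$ and $l_0$. Because $l_t$ does not depend on the strategy, this is $Q_{\lambda,\omega}(u)$ up to a constant. By (4), the right sides add up to $\sum_ta_{t+1}\mathrm E[(r_t^1)^2]\,\mathrm E[2v_t^*v_t-v_t^2]$. Therefore

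$$Q_{\lambda,\omega}(u)=K-\sum_{t=0}^{T-1}a_{t+1}\mathrm E[(r_t^1)^2]\;\mathrm E\left[(v_t-v_t^*)^2\right],$$

where neither $K$ nor $v^*$ depends on $u$. The weights are positive and $v^*$ is a strategy, so the maximum is attained exactly at $v=v^*$. □

## Appendix B. The proof of Theorem 4.1

(i) We have $L_\omega(u)=\varphi(\mathrm E[s_1],\dots,\mathrm E[s_T])-\sum_{t=1}^T\omega_t\mathrm E[s_t^2]$, where

$$\varphi(m)=m_T+\sum_{t=1}^T\omega_tm_t^2+\sum_{t=1}^{T-1}\omega_t\alpha_t(m_t-b_t)^2.$$

The function $\varphi$ is convex, and its gradient at the vector of expected surpluses under $u$ is $\theta(u)$. So any two strategies $u,\hat u$ satisfy

$$L_\omega(\hat u)-L_\omega(u)\ge Q_{\theta(u),\omega}(\hat u)-Q_{\theta(u),\omega}(u). \tag{B.1}$$

If $u$ maximizes $L_\omega$, the left side is nonpositive for all $\hat u$. Hence $u$ maximizes $Q_{\theta(u),\omega}$.

(ii) By (i) and Theorem 3.1, the parameters $\lambda$ and $\theta(u)$ give the same $v_t^*$, namely $u_t+k_tx_t$. In the formula (4) for $v_t^*$, only $f_{t+1}$ depends on the parameter, and its coefficient is nonzero because $\mathrm E[r_t^1]\ne0$. The two parameters therefore give the same $f_1,\dots,f_T$. By (3), they are equal. □

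## Appendix C. The proof of Theorem 6.1

The idea, familiar from Danskin [11], is that a unique maximizer determines the first-order change of the maximum. We verify the required estimate directly.

By Corollary 5.1, $W=\bar u+V$ for a finite-dimensional vector space $V$. Give $V$ a Euclidean norm. Each $s_t$ is affine in the strategy, so $L_{\bar\omega}(\bar u+h)$ and $g_t(\bar u+h)$ are polynomials of degree at most two in $h\in V$. The first has its only maximum at $h=0$, so its linear part vanishes and its quadratic part is negative definite. Hence there are $\delta,C>0$ such that, for all $h\in V$ and all $t$,

$$L_{\bar\omega}(\bar u+h)\le H(\bar\omega)-2\delta|h|^2,\qquad |g_t(\bar u+h)-g_t(\bar u)|\le C(|h|+|h|^2).$$

Fix $t$, and obtain $\omega$ from $\bar\omega$ by adding $\varepsilon$ to its $t$th entry, where $|\varepsilon|\le\delta/C$ and $\bar\omega_t+\varepsilon\ge0$. Then $L_\omega=L_{\bar\omega}-\varepsilon g_t$. The optimality of $\bar\omega$ and Corollary 5.1 give

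$$0\le H(\omega)-H(\bar\omega)\le-\varepsilon g_t(\bar u)+\sup_{h\in V}\left(C|\varepsilon||h|-\delta|h|^2\right)\le-\varepsilon g_t(\bar u)+\frac{C^2\varepsilon^2}{4\delta}.$$

Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ yields $g_t(\bar u)\le0$. If $\bar\omega_t>0$, we may also let $\varepsilon\uparrow0$, which yields $g_t(\bar u)=0$. So $\bar u$ is feasible and $J(\bar u)=L_{\bar\omega}(\bar u)=H(\bar\omega)$. Finally, every feasible $u$ satisfies $J(u)\le L_{\bar\omega}(u)\le H(\bar\omega)$. □

## Appendix D. The matrix form of the optimal strategy

This appendix translates (4) into the notation of [7] and is not used in the proofs above. Set $\bar r_t^{-1}=\bar q_t^{-1}=1$, the superscripts being indices. The definitions in [7, Eqs. (6)–(8)] then read

$$\bar r_t^i=\rho_t\bar r_{t+1}^{i-1},\qquad \bar q_t^i=q_t\bar q_{t+1}^{i-1}-\kappa_tr_t^1\bar r_{t+1}^{i-1}\qquad(0\le i\le T-t-1),$$

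where the $\kappa_t$ are constants whose values will not matter. With $d_{t,j}=(\bar r_t^{j-t-1},-\bar q_t^{j-t-1})'$, the quantities in [7, Eqs. (4), (5)] are

$$F_t=\sum_{j=t}^T\lambda_jd_{t,j},\qquad D_t:=\overline D_t\overline D_t'=\sum_{j=t}^T\omega_jd_{t,j}d_{t,j}'.$$

Let $e_1=(1,0)'$, $z_t=(x_t,l_t)'$, $A_t=\mathrm{diag}(r_t^1,0)$ and $B_t=\mathrm{diag}(r_t^0,q_t)$. The strategy in [7, Eq. (3)], where the current state $z_t$ is held fixed in the expectation, is

$$u_t=\frac{\frac12\mathrm E[e_1'A_t'F_{t+1}]-\mathrm E[e_1'A_t'D_{t+1}B_t]\,z_t}{\mathrm E[e_1'A_t'D_{t+1}A_te_1]}. \tag{D.1}$$

The barred variables with subscript $t+1$ are independent of $R_t$. Hence, by (2),

$$\mathrm E[\bar r_t^i]=\mathrm E[\rho_t]\,\mathrm E[\bar r_{t+1}^{i-1}],\qquad \mathrm E[\bar r_t^i\bar q_t^i]=\mathrm E[\rho_tq_t]\,\mathrm E[\bar r_{t+1}^{i-1}\bar q_{t+1}^{i-1}],\qquad \mathrm E[(\bar r_t^i)^2]=\mathrm E[\rho_t^2]\,\mathrm E[(\bar r_{t+1}^{i-1})^2].$$

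So $\mathrm E[(F_t)_1]$, $-\mathrm E[(D_t)_{12}]$ and $\mathrm E[(D_t)_{11}]$ satisfy the recursions (3) with the same terminal values. They therefore equal $f_t$, $c_t$ and $a_t$. By independence again, (D.1) becomes

$$u_t=\frac{\frac12f_{t+1}\mathrm E[r_t^1]-a_{t+1}\mathrm E[r_t^1r_t^0]\,x_t+c_{t+1}\mathrm E[r_t^1q_t]\,l_t}{a_{t+1}\mathrm E[(r_t^1)^2]},$$

which is (4).
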